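\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Sharp Convergence Rate of Causal Derivative Estimators with Time-Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $|f^{(r)}|\le M$, where $r=n+q+1$. Liu, Gibaru and Perruquetti proved that the causal Jacobi estimators recover a delayed value of $f^{(n)}$ from data of noise level $\delta$ with an error $\Oh(\delta^{(q+1)/r})$. For $r\ge4$ and known $M,\delta$, we determine how the least possible error depends on the delay. Let $d$ be the delay in the natural time unit, and let the window be at least twice as long as the delay. If $d\ge C_0r$, the least error equals Kolmogorov's non-causal bound times $\exp(\Theta\min(n,q+1)e^{-\kappa d})$. Here $\kappa\sim\pi/r$ is explicit, $C_0$ is an absolute constant, and $\Theta$ lies between two positive absolute constants. A linear estimator achieves this bound. The Jacobi estimators of truncation order at most $q$ stay above Kolmogorov's bound by a fixed factor depending on $r$.
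\end{abstract}

\section{Introduction}

A real-time differentiator sees only the past of a noisy signal, and it becomes more accurate if it may answer late. Mboup, Join and Fliess \cite{MJF} used this effect in their Jacobi estimators; see \cite{OKR} for a survey. Liu, Gibaru and Perruquetti \cite[Proposition 1]{LGP} proved that these estimators give a delayed value of $f^{(n)}$ with an error $\Oh(\delta^{(q+1)/r})$, where $\delta$ is the noise level, $r=n+q+1$ and $|f^{(r)}|\le M$. The exponent cannot be increased. What remains to be found is the accuracy that a given delay can buy.

The two extreme cases are understood. With data on the whole line, the least error $R_\infty$ is given by Kolmogorov's inequality \cite{Kol}. The optimal formulae go back to Stechkin \cite{Ste} for $r\le3$ and Arestov \cite{Are} for $r=4,5$; for general $r$ see \cite{Dom,BS,Mic,Bus}. For $r\le 3$ they are finite differences, but for $r\ge4$ they use the whole future. With no delay, one meets the Landau--Kolmogorov problem at an endpoint \cite{SC,Sha}, which underlies the optimal differentiators of arbitrary order of Seeber and Haimovich \cite{SH}. A positive delay corresponds to an interior point. Pinkus \cite{Pin} described the extremal functions of this problem as perfect splines with implicitly defined knots, and Chen \cite{Che} obtained Kolmogorov's inequality as a limit from finite intervals. To our knowledge, the rate of this convergence has not been determined.

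We find this rate, uniformly in $n$ and $q$. Let $R$ be the least error of all estimators, linear or not, with delay $\tau$ and window length $h\ge2\tau$. For $r\ge4$ we prove
\[
c\,\min(n,q+1)\,e^{-\kappa\tau/h_*}\le\log\frac{R}{R_\infty}\le C\,\min(n,q+1)\,e^{-\kappa\tau/h_*}.
\]
The time unit $h_*\asymp(\delta/M)^{1/r}$ and the exponent $\kappa$ are explicit. The lower bound holds for every delay, the upper bound holds for $\tau\ge C_0rh_*$, and $c,C,C_0$ are absolute constants. Thus, for a fixed positive delay and $\delta\to0$, the bound of \cite{LGP} is replaced by one with the best leading constant and a remainder of exact order.

Section \ref{s2} constructs a linear estimator which satisfies the upper bound. Section \ref{s3} proves the lower bound, finds the delay needed for a prescribed accuracy, and makes the comparison with the Jacobi estimators. Section \ref{s4} gives the lowest orders in closed form.

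\section{Delayed Derivative Estimations by Using Euler Splines}\label{s2}

Let $n\ge1$ and $q\ge0$ be integers, and put
\[
r=n+q+1,\qquad m=\min(n,q+1).
\]
We assume $r\ge4$ until Section \ref{s4}. We observe $f^\delta=f+\varpi$ on a window $[x-h,x]$. Here $f\in\mathcal C^r$, $|f^{(r)}|\le M$, and $\varpi$ is measurable with $\sup|\varpi|\le\delta$. The numbers $M,\delta>0$ are known. For $0\le\tau\le h$, let $R(\tau,h)$ be the infimum, over all functions of these data, of the worst-case error in estimating $f^{(n)}(x-\tau)$.

\emph{All sums over $k$ run over the integers $k\equiv1\pmod4$}, in the order $1,-3,5,\dots$ The Euler splines and the Favard constants are
\[
E_j(y)=\frac4\pi\sum_k\frac{\cos ky}{k^{j+1}},\qquad K_j=E_j(0)=\max|E_j|\in\Big[1,\frac\pi2\Big].
\]
We have $E_0=\sgn\cos$ and $E_j'(y)=E_{j-1}(y+\pi/2)$. For $j\ge1$, the maximum of $|E_j|$ is attained only on $\pi\mathbb Z$. Kolmogorov's inequality \cite{Kol} for the sup norms on $\mathbb R$ reads
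\begin{equation}\label{kol}
\|f^{(n)}\|\le K_{r-n}\,(\|f\|/K_r)^{1-n/r}\,\|f^{(r)}\|^{n/r}.
\end{equation}
We set
\[
h_*=\Big(\frac{\delta}{K_rM}\Big)^{1/r},\quad
R_\infty=K_{q+1}M^{\frac nr}\Big(\frac\delta{K_r}\Big)^{\frac{q+1}r},\quad
d=\frac{\min(\tau,h-\tau)}{h_*}.
\]
Replacing $f$ by $f(x-\tau+h_*\,\cdot)/(Mh_*^r)$ gives the \emph{normalized problem}, in which all proofs are written. There $|f^{(r)}|\le1$, $|\varpi|\le K_r$, the window contains $[-d,d]$, the unknown is $f^{(n)}(0)$, and $R_\infty=K_{r-n}$.

The letters $c,C$ denote positive absolute constants which may change from line to line. ``Large $r$'' means $r\ge r_0$ for a suitable absolute $r_0$. When $r<r_0$, constants may of course depend on $r$.

For $j\ge1$ let
\[
\Delta_j(w)=\frac{2}{\pi i}\sum_k\big[(k-iw)^{-j}-(k+iw)^{-j}\big].
\]
For real $w$ this is $\frac4\pi\sum_k\Im(k-iw)^{-j}$, so that $|\Delta_j(w)|\le Cj|w|$. Differentiate the expansion $\frac4\pi\sum_k(k-iw)^{-1}=\sech\frac{\pi w}2+i\tanh\frac{\pi w}2$. We see that $\Delta_j$ is a multiple of the $(j-1)$th derivative of $\tanh\frac{\pi w}2$ for odd $j$, and of $\sech\frac{\pi w}2$ for even $j$. \emph{We define $\kappa$ as the smallest positive zero of $\Delta_r$.}

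\begin{lemma}\label{L1}
(a) The zeros of $\Delta_r$ in $|\Im w|\le1$ are real and simple, and $|\Delta_r(w)|\ge|\Delta_r(\Re w)|$.

(b) We have $\tan\frac\pi{r+1/2}<\kappa<\tan\frac\pi{r-1/2}$ and $\Delta_{r-n}(\kappa)\ge cm/r$.

(c) Let $r$ be large, $l_0=\lfloor r/4\rfloor$ and $w^*=\tan\frac{(l_0+1/2)\pi}r$. The zeros of $\Delta_r$ in $(0,w^*]$ are $w_l=\tan t_l$, $1\le l\le l_0$, with $t_l=l\pi/r+\Oh(2^{-r})$. Moreover,
\[
|\Delta_r(w^*)|\ge2^{-r},\qquad|\Delta_{r-n}(w_l)/\Delta_r'(w_l)|\le C^lm/r^2 .
\]
\end{lemma}

\begin{proof}
For even $r$, $\Delta_r$ is $\sech\frac{\pi w}2$ times a polynomial of degree $r-1$ in $\tanh\frac{\pi w}2$. For odd $r$, it is $\sech^2\frac{\pi w}2$ times such a polynomial of degree $r-2$. Rolle's theorem provides as many distinct real zeros $\zeta$ as this degree. Hence $\Delta_r(w)$ is a multiple of $\cosh^{-r}\frac{\pi w}2\prod_\zeta\sinh\frac{\pi(w-\zeta)}2$, which gives (a).

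Let $j\ge4$, $0\le t\le2\pi/7$ and $w=\tan t$, so that $w^2<5/3$. The numbers $|1-iw|/|k-iw|$, $k\ne1$, are at most $1/2$, and their fourth powers have sum less than $1/8$. Also $|\Im(k-iw)^{-j}|\le|k-iw|^{-j}\min(1,jt)$. Therefore
\begin{equation}\label{sine}
\begin{gathered}
\tfrac\pi4\Delta_j(\tan t)=\cos^jt\,\big(\sin jt+e_j(t)\big),\\
|e_j(t)|\le2^{1-j}\min(1,jt),\qquad|e_j'(t)|\le Cj2^{-j}.
\end{gathered}
\end{equation}
Since $\sin\frac\pi{2j+1}>2^{1-j}$, this is positive for $0<t\le\frac\pi{j+1/2}$ and negative at $t=\frac\pi{j-1/2}$. The bounds for $\kappa$ follow. As $\Delta_1,\Delta_2,\Delta_3$ are positive on $(0,\infty)$, we also get $\Delta_j(\kappa)>0$ for $1\le j<r$. This proves (b) for $r<r_0$.

Let $r$ be large. Then (\ref{sine}) gives the location of the $t_l$, the bound at $w^*$, and $|\Delta_r'(w_l)|\ge cr\cos^rt_l\ge rC^{-l}$. Put $j=r-n$. If $j\le r/2$, then $j=m$ and $|\Delta_j(w_l)|\le Clm/r$. In this case $\Delta_j(\kappa)\ge cm/r$ follows from (\ref{sine}) for $j\ge4$, and from $\Delta_j'(0)=jK_j$ for $j\le3$. If $j>r/2$, both estimates follow from (\ref{sine}) and $\sin jt_l=(-1)^{l+1}\sin(ln\pi/r)+\Oh(r2^{-r})$. \qed
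\end{proof}

Put $x_j=\pi j+n\pi/2$ for $j\in\mathbb Z$. The function $B=\Delta_{r-n}/\Delta_r$ is even, and $B(w+2i)=(-1)^nB(w)$. Its poles in $|\Im w|\le1$ are among the nonzero real zeros of $\Delta_r$. We can therefore define weights $b_j$ by the Fourier expansion
\begin{equation}\label{B}
B(w)=\sum_{j\in\mathbb Z}b_je^{wx_j},\qquad|\Re w|<\kappa .
\end{equation}
They are the weights of the classical non-causal formula \cite{Dom,BS,Mic,Bus}. We derive it again in the form that we need, together with a uniform description of its tail.

\begin{lemma}\label{L2}
There are real finite measures $\mu,\nu$ such that
\begin{equation}\label{rep}
f^{(n)}(0)=\int f\,d\mu+\int f^{(r)}d\nu\quad(f\in\mathcal C_c^\infty),\qquad K_r\|\mu\|+\|\nu\|\le K_{r-n}.
\end{equation}
For every such pair, $\mu$ consists of the masses $(-1)^jb_j$ at the points $x_j$, $\nu$ has a density $\varphi$, and the identity holds whenever $f^{(r-1)}$ is Lipschitz on $\mathbb R$. We have $b_j\ge0$, and $b_je^{\kappa|x_j|}$ has a positive limit as $|j|\to\infty$. For large $r$ and $x_j>0$,
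\begin{equation}\label{tail}
b_j=\sum_{l=1}^{l_0}\rho_le^{-w_lx_j}+\Oh(C^re^{-x_j/2}),\qquad|\rho_l|\le C^lm/r^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{kol}), $|f^{(n)}(0)|\le K_{r-n}\max(\|f\|/K_r,\|f^{(r)}\|)$. The Hahn--Banach theorem gives a pair $(\mu,\nu)$.

Take any pair. Up to signs, the distribution $\nu^{(r)}$ is $\mu$ plus the $n$th derivative of a Dirac mass at $0$. So $\nu$ has a density $\varphi$, continuous except for a possible jump at $0$. On open unit intervals $J\not\ni0$ we have $\sup_J|\varphi|\le C_r(|\nu|(J)+|\mu|(J))$, with $C_r$ depending only on $r$. Hence $\sum_l\sup_{(l,l+1)}|\varphi|<\infty$.

By cut-off and mollification, the identity extends to functions with bounded derivatives of orders $0,\dots,r$. For $f(x)=E_r(x-n\pi/2)$ its left side is $K_{r-n}$, so equality holds in the obvious estimate of its right side. Thus $\mu$ consists of masses $(-1)^j\tilde b_j$ at the $x_j$, with $\tilde b_j\ge0$. Moreover $\varphi(x)\cos y\ge0$, where $y=x+(r-n)\pi/2$. In particular, $\varphi$ vanishes at every $x\ne0$ where $\cos y=0$.

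Let $w$ be imaginary and $\tilde B(w)=\sum\tilde b_je^{wx_j}$. The choice $f(x)=e^{(w\pm ik)x}$ gives
\[
(k\mp iw)^{n-r}-\tilde B(w)(k\mp iw)^{-r}=\int\varphi(x)e^{wx}e^{\pm iky}dx .
\]
Subtracting and summing, we get
\[
\Delta_{r-n}(w)-\tilde B(w)\Delta_r(w)=\frac4\pi\sum_k\int\varphi(x)e^{wx}\sin ky\,dx .
\]
Now $\sum_k\sin ky$ is the Fourier series of alternating point masses at the zeros of $\cos y$. Apply Fej\'er's theorem to the periodization of $\varphi(x)e^{wx}$. Only $x=0$ can contribute, so the right side does not depend on $w$. The left side vanishes at $w=0$. Hence $\tilde B=B$.

In $b_j=\frac1{2i}\int_{-i}^iB(w)e^{-wx_j}dw$ we move the segment to the right; the horizontal sides cancel. A positive zero $w_l$ of $\Delta_r$ contributes $\rho_le^{-w_lx_j}$, with $\rho_l=-\pi\Delta_{r-n}(w_l)/\Delta_r'(w_l)$. By Lemma \ref{L1}(b), $\rho_1>0$. Since $B$ is even, this gives the limit. For large $r$ we stop at $\Re w=w^*\ge1/2$. There $|B|\le C^r$ by Lemma \ref{L1}(a,c), and (\ref{tail}) follows.

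Finally, for $x>0$ we have $\varphi(x)=-\sum_j(-1)^jb_j(x_j-x)_+^{r-1}/(r-1)!$, because the difference is an integrable polynomial. The case $x<0$ is similar. So $\varphi$ decays exponentially, and the identity extends as stated. \qed
\end{proof}

The formula (\ref{rep}) needs values outside the window. We replace them by a weighted least-squares prediction, and we slightly change the spacing of the nodes. Let $A$ be an absolute constant, to be fixed in Proposition \ref{P1}. Put
\[
\eta=Ae^{-\kappa d},\quad\sigma=\max\Big(\eta,\frac1r\Big),\quad L=\frac1\pi\log\frac1\sigma,\quad
\lambda=\begin{cases}e^{\eta},&n\le r/2,\\ e^{-\eta},&n>r/2,\end{cases}
\]
and
\[
W(x)=\exp\Big(-\frac{\big||x|-(d-rL)\big|}{2r}\Big).
\]

\begin{definition}\label{D}
Let $\hat f$ minimize $\int_{-d}^dW\big[(\phi-f^\delta)^2+(\phi^{(r)})^2\big]$ over $\phi$ in the Sobolev space $H^r(-d,d)$. Extend $\hat f$ to $\mathbb R$ by its Taylor polynomials of degree $r-1$ at $\pm d$. The estimator of $f^{(n)}(0)$ is
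\[
Df^\delta=\lambda^n\sum_{|x_j|\le\lambda d}(-1)^jb_jf^\delta(x_j/\lambda)+\lambda^n\sum_{|x_j|>\lambda d}(-1)^jb_j\hat f(x_j/\lambda).
\]
\end{definition}

This estimator is linear and uses only the data on $[-d,d]$. A termwise bound for the extrapolated values would lose a factor exponential in $r$. The next lemma shows that this factor cancels in the alternating sum. The proof uses an outer function, as in the Wiener--Hopf method, and the angle argument of Helson and Szeg\H{o} \cite{HS}.

\begin{lemma}\label{L3}
There is an absolute constant $C_1\ge1$ with the following property. Assume $\eta\le1/4$ and $d\ge r(L+C_1)$. Let $g\in H^r(-d,d)$ satisfy $\int_{-d}^dW[g^2+(g^{(r)})^2]\le32r$, and let $P$ be its Taylor polynomial of degree $r-1$ at $d$. Then
\begin{equation}\label{crude}
|P(d+y)|\le C^r(1+y/r)^r\qquad(y\ge0),
\end{equation}
and for $w\ge1/r$,
\begin{equation}\label{fine}
\Big|\sum_{x_j>\lambda d}(-1)^je^{-wx_j}P\Big(\frac{x_j}\lambda\Big)\Big|
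\le Ce^{Crw-\lambda wd}\Big(r\max(1,\lambda^{-r})e^{\lambda wrL}+r^2\Big).
\end{equation}
The constants do not depend on $A$.
\end{lemma}

\begin{proof}
Put $H=re^{L/4}$. Since $\sigma\ge1/r$, we have $H\le r^{3/2}$.

\emph{Step 1: local bounds.} On $J=[d-r/3,d]$ we have $W\ge ce^{-L/2}$. Taylor's formula, Young's inequality and $(r/3)^r\le r!$ give
\[
\|P\|_{L^2(J)}\le\|g\|_{L^2(J)}+\|g^{(r)}\|_{L^2(J)}\le C\sqrt r\,e^{L/4}.
\]
The Legendre expansion gives $\sup_J|P|\le r|J|^{-1/2}\|P\|_{L^2(J)}\le CH$. Chebyshev's bound outside $J$ proves (\ref{crude}), and Markov's inequality gives
\begin{equation}\label{markov}
|P^{(j)}(d)|\le CH(6r)^j .
\end{equation}

\emph{Step 2: an outer function.} For $\Re z>0$ define $G$ by $G(0)=0$ and
\[
G'(z)=\frac{2\arctan z}{\pi z}=\frac1{\pi i}\int_{|\xi|>1}\frac{d\xi}{\xi(z-i\xi)} .
\]
The first expression shows that $G$ is continuous on $\Re z\ge0$, that $\Re G(i\xi)=\log^+|\xi|$, and that $G(z)=\log z+G(1/z)$. It also gives $|G'(z)|\le\frac1\pi\log^+\frac1{|\log|z||}+C$. By the second expression, $\Im G'$ is the Poisson integral of a function bounded by $1$. Let
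\[
G_\sigma(z)=\frac1{2\sigma}\int_{-\sigma}^\sigma G(e^tz)\,dt,\qquad V(\xi)=\Re G_\sigma(i\xi).
\]
Then $0\le V(\xi)-\log^+|\xi|\le\sigma$, and this difference vanishes if $|\log|\xi||\ge\sigma$. Since $\sigma$ is either $|\log\lambda|$ or $1/r$, averaging gives
\begin{gather}
e^{rV(\pm\lambda)}\le e\max(1,\lambda^r),\qquad|G_\sigma'|\le L+C,\qquad|\Im G_\sigma'|\le e^{1/4},\label{G1}\\
\Re G_\sigma(z)\le\log|z|+C\Re z\qquad(|z|\ge2).\label{G2}
\end{gather}
Also $G_\sigma(z)=\log z+\Oh(1/|z|)$ at infinity.

\emph{Step 3: the boundary polynomials.} Let $p_\pm(z)=\sum_{j<r}g^{(j)}(\pm d)z^{r-1-j}$. Integration by parts gives
\[
p_+(z)=\int_0^{2d}e^{zy}\,(g^{(r)}-z^rg)(d-y)\,dy+e^{2zd}p_-(z).
\]
Let $p_1$ be the part of the integral over $0\le y\le rL$, and $p_2=p_+-p_1$. Put
\[
a=\frac1{4r},\qquad\|p\|_t^2=\int_{\mathbb R}|p(t+i\xi)|^2e^{-2rV(\xi)}d\xi,\qquad N_\pm=\|p_\pm\|_{\pm a}<\infty .
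\]
We have $e^{-2a|y-rL|}\le W(d-y)$, and $|z|^r\le Ce^{rV(\Im z)}$ for $\Re z=\pm a$. Plancherel's theorem yields
\begin{equation}\label{planch}
\|p_1\|_a\le C\sqrt r\,e^{L/4},\qquad\|p_2\|_{-a}\le C\sqrt r\,e^{-L/4}+e^{-d/(2r)}N_- .
\end{equation}
On $\Re z\ge a$ set
\[
F(z)=p_+(z)e^{-rG_\sigma(z-a)},\qquad\Phi(z)=e^{rG_\sigma(z+a)-rG_\sigma(z-a)} .
\]
The function $F$ is $\Oh(1/|z|)$ at infinity. It belongs to the Hardy space of this half-plane, with $L^2$ norm $N_+$. By (\ref{G1}), $|\Phi|\le Ce^{L/2}$ and $|\arg\Phi|\le e^{1/4}/2$. Consider
\[
I=\frac1i\int_{\Re z=a}p_+(z)\,e^{-rG_\sigma(z+a)}\,\overline{(F\Phi)(2a-\bar z)}\,dz .
\]
On this line the integrand is $|F|^2\,\overline\Phi/\Phi$. So $\Re I\ge\cos(e^{1/4})N_+^2\ge N_+^2/4$.

Now write $p_+=p_1+p_2$ in the first factor. The contribution of $p_1$ is at most $\|p_1\|_aN_+$. The integrand with $p_2$ is analytic in $|\Re z|<a$, continuous on the closed strip, and tends to $0$ at infinity. We move its line to $\Re z=-a$. There the last factor has $L^2$ norm at most $Ce^{L/2}N_+$, so this contribution is at most $Ce^{L/2}\|p_2\|_{-a}N_+$. With (\ref{planch}) we obtain
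\[
N_+\le C\sqrt r\,e^{L/4}+Ce^{(L-d/r)/2}N_- .
\]
Reflecting $g$ exchanges $N_+$ and $N_-$. For $C_1$ large the last coefficient is at most $1/2$, and so $N_+\le C\sqrt r\,e^{L/4}$.

\emph{Step 4: summation.} For odd $j$ let $s_j=\lambda(w+ij)$. The discs of radius $a$ about the $s_j$ are disjoint and lie in $\Re z\ge a$. The mean value inequality gives
\begin{equation}\label{sample}
\sum_{j\text{ odd}}|F(s_j)|^2\le\frac{2N_+^2}{\pi a}\le CH^2 .
\end{equation}
Let
\[
\Lambda(s)=\int_0^\infty e^{-sy}P(d+y)\,dy=\sum_{l<r}P^{(l)}(d)s^{-l-1}=s^{-r}p_+(s).
\]
Apply Poisson's formula to the continuous function which equals $e^{-wx}(P(x/\lambda)-P(d))$ for $x>\lambda d$ and vanishes elsewhere. The remaining alternating sum, with the constant $P(d)$, is bounded by its first term. So the left side of (\ref{fine}) is at most
\[
e^{-\lambda wd}\Big(|P(d)|+\sum_{j\text{ odd}}\big|\Lambda(s_j)-P(d)/s_j\big|\Big).
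\]
By (\ref{markov}), the terms with $|j|>20r$ are $\Oh(Hr/j^2)$. These terms, $|P(d)|$, and the numbers $|P(d)/s_j|$ with $|j|\le20r$ add up to $\Oh(H\log r)=\Oh(r^2)$. By (\ref{G2}), (\ref{sample}) and the Cauchy--Schwarz inequality,
\[
\sum_{3\le|j|\le20r}|\Lambda(s_j)|\le C\sqrt r\,He^{Crw}\le Cr^2e^{Crw}.
\]
Finally, (\ref{G1}), (\ref{sample}) and $raL=L/4$ give
\[
|\Lambda(s_{\pm1})|\le CH\lambda^{-r}e^{rV(\lambda)+r(L+C)(\lambda w-a)}\le Cr\max(1,\lambda^{-r})\,e^{\lambda wrL+Crw}.
\]
This proves (\ref{fine}). \qed
\end{proof}

\begin{proposition}\label{P1}
There are absolute constants $A,C_0,C$ such that, in the normalized problem with $r\ge4$ and $d\ge C_0r$,
\[
|Df^\delta-f^{(n)}(0)|\le K_{r-n}\exp\big(Cme^{-\kappa d}\big).
\]
\end{proposition}

\begin{proof}
We choose $A$ first and $C_0$ afterwards. Since $\kappa r>2$, a large $C_0$ ensures $\eta\le1/4$ and $\eta\kappa d\le1$. In particular $e^{-\lambda\kappa d}\le e^{1-\kappa d}$.

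We check that $d\ge r(L+C_1)$. For $r<r_0$, $L$ is bounded and it suffices to enlarge $C_0$. For large $r$ we have $\kappa r=\pi+\Oh(r^{-2})$, $\pi L\le\log r$ and $\kappa d\ge\pi L+\log A$, so it suffices to take $A$ large.

Let $g=f-\hat f$ on $[-d,d]$. By Pythagoras' theorem for the least-squares problem,
\[
\int W\big[g^2+(g^{(r)})^2\big]\le\int W\big[\varpi^2+(f^{(r)})^2\big]\le(K_r^2+1)\,8r\le32r .
\]
Thus Lemma \ref{L3} applies to $g$ and to its reflection.

Extend $f$ from $[-d,d]$ in the same way as $\hat f$, and apply (\ref{rep}) to $f(\cdot/\lambda)$. As $\max(\lambda^n,\lambda^{n-r})=e^{m\eta}$, we get
\begin{align*}
|Df^\delta-f^{(n)}(0)|&\le\lambda^nK_r\|\mu\|+\lambda^{n-r}\|\nu\|+\lambda^n(|S_+|+|S_-|)\\
&\le e^{m\eta}K_{r-n}+\lambda^n(|S_+|+|S_-|).
\end{align*}
Here $S_+=\sum_{x_j>\lambda d}(-1)^jb_jP(x_j/\lambda)$, and $S_-$ is the corresponding sum on the left. By symmetry it is enough to show that
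\begin{equation}\label{goal}
\lambda^n|S_+|\le Ce^{m\eta}\,me^{-\kappa d}.
\end{equation}
For $r<r_0$ this follows from (\ref{crude}) and $b_j\le Ce^{-\kappa x_j}$.

Let $r$ be large. Put $\vartheta_0=e^{-\lambda\kappa d}$ and $\vartheta=e^{-\lambda\kappa(d-rL)}\le1$. Since $\lambda\le e^\sigma$, we have $\lambda\kappa rL\le\pi L+C$. Hence
\[
\vartheta_0\le\vartheta\le Ce^{-\kappa d}/\sigma\le C\min\big(1/A,\;re^{-\kappa d}\big).
\]
By Lemma \ref{L1}(c), $(l+1)\kappa/2\le w_l\le Cl/r$. Insert (\ref{tail}) in $S_+$. Use (\ref{fine}) for each exponential term. For the remainder use (\ref{crude}), $(1+y/r)^r\le4^re^{y/4}$ and $\lambda>2/3$. This gives
\[
e^{-m\eta}\lambda^n|S_+|\le\sum_{l=1}^{l_0}C^l\Big(\frac mr\,\vartheta^{(l+1)/2}+m\,\vartheta_0^{(l+1)/2}\Big)+C^re^{-d/3},
\]
with $C$ independent of $A$. For $A$ large, the sum is at most $C(m\vartheta/r+m\vartheta_0)\le Cme^{-\kappa d}$. Since $\kappa\le1/6$, the last term is at most $e^{-\kappa d}$ for $C_0$ large. This proves (\ref{goal}). \qed
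\end{proof}

\section{Lower Bounds by Using Modulated Euler Splines}\label{s3}

We shall hide in the noise a perfect spline whose knots drift exponentially as they approach the present time. To first order, this perturbs the Euler spline by an eigenspline in the sense of Schoenberg \cite{Sch}. A bound uniform in $r$ requires a drift of size proportional to $r$, which is beyond the range of linearization. The next lemma, proved by the method of majorants, controls the first harmonic in that range.

Let $T_j$ be a random variable with density $t^{j-1}e^{-t}/(j-1)!$ on $t>0$, and let $T_0=0$. Then $\mathbb Ee^{zT_j}=(1-z)^{-j}$ for $\Re z<1$.

\begin{lemma}\label{L4}
Let $r$ be large, let $p$ range over $\{\frac12,1,\frac32\}$, and put $\chi_p=(1-ip\kappa)^{-1}$. For $a=(a_p)\in\mathbb C^3$ let $Z_j=\mathbb E\exp\big(r\sum_pa_pe^{ip\kappa T_j}\big)$. If $|a|\le c$, then $Z_0,\dots,Z_r$ are nonzero, and for $0\le j,l\le r$,
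\[
\log|Z_j/Z_l|=r\Re\sum_pa_p(\chi_p^j-\chi_p^l)+\Oh(|j-l|\,|a|^2).
\]
\end{lemma}

\begin{proof}
We work first with formal power series in $a$. The derivation $\partial=\sum_pip\kappa a_p\,\partial/\partial a_p$ multiplies a monomial of degree $N$ by some $i\omega$ with $0\le\omega\le6N/r$. We have $Z_j=(1-\partial)^{-j}Z_0$. The series $Y_j=\partial Z_j/Z_j$ has no constant term, and $Z_{j-1}=(1-Y_j)Z_j$. Logarithmic differentiation gives
\begin{equation}\label{rec}
Y_j=(1-\partial)^{-1}Y_{j-1}+\partial(1-\partial)^{-1}\sum_{l\ge2}Y_j^l/l .
\end{equation}
Let $[Y]_N$ be the sum of the moduli of the coefficients of degree $N$. With $\epsilon=1/100$ and $Q_j=1200(1+1/r)^j$, we claim that
\[
[Y_j]_N\le\epsilon N^{-2}Q_j^N\qquad(N\ge1).
\]
This holds for $Y_0=ir\kappa\sum pa_p$. We use induction on $j$, and then on $N$. The part of degree $N$ of the sum in (\ref{rec}) involves only lower degrees of $Y_j$. Since $\sum_{0<t<N}t^{-2}(N-t)^{-2}\le8N^{-2}$, its size is at most $8\epsilon^2N^{-2}Q_j^N$. Hence
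\[
[Y_j]_N\le\epsilon N^{-2}Q_j^N\Big((1+1/r)^{-N}+48\epsilon\min(1,N/r)\Big).
\]
The bracket is at most $1$, because $(1+1/r)^{-N}\le1-\frac12\min(1,N/r)$. This proves the claim.

So, for $j\le r$, the $Y_j$ converge in a polydisc of absolute radius, and $|Y_j|\le1/2$ there. As $Z_0\ne0$, no $Z_j$ vanishes there. By Cauchy's estimates, $\log(Z_j/Z_{j-1})=-\log(1-Y_j)$ differs by $\Oh(|a|^2)$ from its linear part. This linear part is $r\sum_pa_p(\chi_p^j-\chi_p^{j-1})$. It remains to sum over $j$. \qed
\end{proof}

\begin{proposition}\label{P2}
For $r\ge4$ and all $0\le\tau\le h$, we have $R(\tau,h)\ge R_\infty\exp(cme^{-\kappa d})$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the supremum of $|f^{(n)}(x)|$ over $x\le-d$ and over the $f$ on $(-\infty,0]$ such that $|f|\le K_r$ and $f^{(r-1)}$ is $1$-Lipschitz. One-sided mollification shows that smooth $f$ give the same supremum. After a translation and possibly a reflection, $x$ is the estimation point and the window lies in the half-line. The signals $\pm f$ with the noises $\mp f$ both give zero data. So $R\ge\Omega$ in the normalized problem.

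\emph{Step 1: the test functions.} Since $\kappa$ is a simple zero, there is $\gamma\in(1,2)$ with $\Delta_r(\gamma\kappa)\le-c$. For large $r$ we take $\gamma=3/2$, by (\ref{sine}). Let $u_1$ be a small constant and $v=u_1e^{-\kappa d}/8$. We must show that $\log(\Omega/K_{r-n})\ge cmv$.

Let $\epsilon\in\{0,3v\}$. For $x\le0$ put $u=u(x)=u_1e^{\kappa x}$ and
\[
\theta(x)=r\big(u+u^\gamma+\epsilon u^{1/2}\big),\qquad s=r\kappa\big(u+\gamma u^\gamma+\tfrac12\epsilon u^{1/2}\big).
\]
The function $\theta$ is entire in $x$, and $|\theta(x+it)-\theta(x)|\le s|t|$ for real $t$. We take $u_1$ so small that $s\le1/3$. Define
\begin{gather*}
Z_{j,k}(u)=\mathbb E\,e^{-ik\theta(x+iT_j/k)},\qquad
F_j(y,u)=\frac4\pi\Re\sum_k\frac{e^{iky}Z_{j,k}(u)}{k^{j+1}},\\
N_j(u)=\max_y|F_j(y,u)|=\max_yF_j(y,u).
\end{gather*}
We have $|Z_{j,k}|\le\mathbb Ee^{sT_j}\le(3/2)^j$. So the series converges uniformly for $j\ge1$. For $j=0$ it converges boundedly to $\sgn\cos(y-\theta(x))$.

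Expanding in powers of $u$, we see that $\frac d{dx}(e^{ikx}Z_{j,k})=ik\,e^{ikx}Z_{j-1,k}$. Hence, for any real $y_0$, the function $f(x)=F_r(x+y_0,u(x))$ has derivatives $f^{(l)}(x)=F_{r-l}(x+y_0+l\pi/2,u(x))$ for $l\le r$, almost everywhere if $l=r$. In particular $|f^{(r)}|\le1$. Choosing $y_0$ and dividing $f$ by a constant, we get
\begin{equation}\label{Om}
\Omega\ge\frac{N_{r-n}(u)}{\max\big(1,\ \sup_{(0,u_1]}N_r/K_r\big)}\qquad(0<u\le8v).
\end{equation}

\emph{Step 2: small drift.} Let $\epsilon=0$, $1\le j\le r$ and $ju\le c$. The variable $X=-ik\big(\theta(x+iT_j/k)-\theta(x)\big)$ satisfies $|X|\le sT_j$. Uniformly in $k$, it follows that $|\mathbb EX|\le Cju$ and
\[
e^{ik\theta(x)}Z_{j,k}=1+\mathbb EX+\Oh(j^2u^2),\quad
\mathbb EX=-ikr\sum_{p\in\{1,\gamma\}}u^p\Big[\Big(1-\frac{ip\kappa}k\Big)^{-j}-1\Big].
\]
Summing over $k$ gives
\[
F_j(\theta(x),u)=K_j+ru\,\Delta_j(\kappa)+ru^\gamma\Delta_j(\gamma\kappa)+\Oh(j^2u^2).
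\]
For $j=r-n$, Lemma \ref{L1}(b) now yields
\begin{equation}\label{gain}
N_j(u)\ge K_j+cmu-Cju^\gamma-Cj^2u^2\qquad(j=r-n,\ ju\le c).
\end{equation}
For $j=r$, the $y$-derivative of $F_r(y+\theta(x),u)-E_r(y)$ is $\Oh(ru)$. Also $E_r(y)\le K_r-cy^2$ for $|y|\le\pi$, because $1-\cos ky\le k^2(1-\cos y)$. Thus $N_r(u)\le F_r(\theta(x),u)+Cr^2u^2$. Since $\Delta_r(\kappa)=0$,
\begin{equation}\label{adm}
N_r(u)\le K_r-cru^\gamma+Cr^2u^2\qquad(ru\le c).
\end{equation}
If $r<r_0$ and $u_1$ is small, these bounds give $N_r\le K_r$ and $N_{r-n}(v)\ge K_{r-n}+cmv$, so (\ref{Om}) ends the proof. From now on $r$ is large.

\emph{Step 3: large drift.} Write $Z_j=Z_{j,1}$. The first Fourier coefficient of $F_j$ and the bound for the other $Z_{j,k}$ give
\begin{equation}\label{harm}
N_j\ge\tfrac2\pi|Z_j|,\qquad N_j=\tfrac4\pi|Z_j|+\Oh(2^{-j}),\qquad K_j=\tfrac4\pi+\Oh(3^{-j}).
\end{equation}
We apply Lemma \ref{L4} with $(a_{1/2},a_1,a_{3/2})=-i(\epsilon u^{1/2},u,u^{3/2})$. Here $|Z_0|=1$. Since $|\chi_p^j-\chi_p^l|\le C|j-l|/r$,
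\begin{equation}\label{ratio}
\log|Z_j/Z_l|=ru\,\Im(\chi_1^j-\chi_1^l)+\Oh\big(|j-l|(u^{3/2}+\epsilon u^{1/2})\big).
\end{equation}
We have $\Im\chi_1^j=\cos^jt_1\sin jt_1$. So $\Im\chi_1^r=\Oh(r2^{-r})$ and $\Im\chi_1^{r-n}\ge cm/r$. Moreover $\chi_{1/2}^r\to i$ and $\chi_{3/2}^r\to-i$ as $r\to\infty$. For $u_1$ small and $r$ large, Lemma \ref{L4} therefore gives
\begin{equation}\label{top}
\Big|\frac{\log|Z_r|}r-\epsilon u^{1/2}+u^{3/2}\Big|\le\frac{\epsilon u^{1/2}+u^{3/2}}4
\qquad\text{if }\max(u,\epsilon)\ge r^{-3}.
\end{equation}
When $\epsilon=0$, we conclude that $N_r\le K_r$ on $(0,u_1]$. Indeed, (\ref{adm}) covers $u\le r^{-3}$, while (\ref{harm}) and (\ref{top}) cover $u\ge r^{-3}$.

\emph{Step 4: conclusion.} We distinguish three cases.

(i) Let $v\le r^{-3}$. Take $\epsilon=0$. Then (\ref{Om}) and (\ref{gain}) at $u=v$ give $\Omega\ge K_{r-n}+cmv$, which suffices.

(ii) Let $n>r/2$, so that $r-n=m$. Take $\epsilon=0$. Using (\ref{gain}) at $u=\min(v,c/m)$, we get $\log(\Omega/K_m)\ge c\min(mv,1)$. Using (\ref{harm}) and (\ref{ratio}) at $u=v$, with $j=m$ and $l=0$, we get $\log(\Omega/K_m)\ge cmv-C$. Together these give $\log(\Omega/K_m)\ge cmv$.

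(iii) Let $n\le r/2$ and $v>r^{-3}$. Take $\epsilon=3v$. By (\ref{top}), the function $r^{-1}\log|Z_r(u)|$ is at least $v^{3/2}$ at $u=v$, and it is at most $\frac34u^{1/2}(5v-u)$ everywhere. So $|Z_r|$ attains its maximum $Z_*\ge1$ at a point $u_*\in[v/16,5v]$. By (\ref{ratio}), $|Z_{r-n}(u_*)|\ge Z_*e^{cnv}$ if $u_1$ is small. Now (\ref{Om}) and (\ref{harm}) give
\[
\Omega\ge K_{r-n}\,e^{cnv}\,(1-C2^{-r/2}).
\]
Since $nv>r^{-3}$, the last factor is absorbed by halving $c$. \qed
\end{proof}

Propositions \ref{P1} and \ref{P2} together give the main result.

\begin{theorem}\label{T}
There are absolute constants $c,C,C_0>0$ with the following property. Let $n\ge1$, $q\ge0$, $r=n+q+1\ge4$ and $d=\min(\tau,h-\tau)/h_*\ge C_0r$. Then
\[
R(\tau,h)=K_{q+1}M^{\frac nr}\Big(\frac\delta{K_r}\Big)^{\frac{q+1}r}\exp\big(\Theta\min(n,q+1)\,e^{-\kappa d}\big),\qquad c\le\Theta\le C .
\]
The linear estimator of Definition \ref{D} satisfies the upper bound. The lower bound holds for all $d\ge0$.
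\end{theorem}

In particular, no finite delay reaches $R_\infty$ when $r\ge4$.

\begin{corollary}
Let $r\ge4$.

(a) Fix $0<\tau<h$ and $M$. For all sufficiently small $\delta$, the number $R(\tau,h)/R_\infty-1$ lies between two positive absolute multiples of
\[
m\exp\big(-\kappa\min(\tau,h-\tau)(K_rM/\delta)^{1/r}\big).
\]

(b) Let $0<\varepsilon\le1$. The infimum of the delays $\tau$ such that $R(\tau,h)\le(1+\varepsilon)R_\infty$ for some $h$ is
\[
\frac{h_*}\kappa\Big(\log\frac m\varepsilon+\Oh(1)\Big),
\]
with an absolute constant in $\Oh(1)$. The same holds if $h=2\tau$ is imposed.
\end{corollary}

\begin{proof}
In (a), $d\to\infty$ and Theorem \ref{T} applies. In (b), the lower bound follows from Proposition \ref{P2} and $d\le\tau/h_*$. For the upper bound take $h=2\tau$ and $\kappa d=\log(m/\varepsilon)+C'$. Since $\kappa r$ is bounded, a large absolute $C'$ gives both $d\ge C_0r$ and $Cme^{-\kappa d}\le\log(1+\varepsilon)$. \qed
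\end{proof}

The Jacobi estimator of \cite{LGP} with truncation order $q'$ integrates $f^\delta(x-ht)$ over $[0,1]$ against $(1-t)^\alpha t^\beta$ times a polynomial of degree at most $n+q'$. For our class of signals, Proposition 1 of \cite{LGP} uses $q'=q$, and its Corollary 1 uses $q'=q-1$. No tuning of these estimators can approach $R_\infty$.

\begin{corollary}
For each $r\ge4$ there is $\varepsilon_r>0$ such that every Jacobi estimator with $q'\le q$ has worst-case error at least $(1+\varepsilon_r)R_\infty$, for all $\alpha,\beta>-1$, all windows and all delays.
\end{corollary}

\begin{proof}
In the normalized problem such an estimator is $\int f^\delta d\mu$, where the density of $\mu$ changes sign at most $r-1$ times. If its worst-case error is finite, it is exact on polynomials of degree less than $r$. Peano's theorem then gives a measure $\nu$ satisfying the identity in (\ref{rep}), and the worst-case error is $K_r\|\mu\|+\|\nu\|$.

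This error is at least $K_{r-n}$. Suppose that it tends to $K_{r-n}$ along a sequence of estimators. A weak$^*$ limit of the pairs $(\mu,\nu)$ satisfies (\ref{rep}). By Lemma \ref{L2}, the limit of $\mu$ has $r+1$ consecutive nonzero masses of alternating signs. Testing with nonnegative bumps around them shows that some densities in the sequence change sign at least $r$ times. This is a contradiction. \qed
\end{proof}

\section{Examples}\label{s4}

The restriction $r\ge4$ is necessary. For $r=2,3$, Stechkin's central differences \cite{Ste} have error $R_\infty$, and they fit into the window as soon as $d\ge n\pi/2$.

Let $n=1$ and $r=4$. This is the class on which the delayed estimator tested in \cite{LGP} has the rate $\delta^{3/4}$. Here
\[
R_\infty=\Big(\frac{512}{375}\Big)^{1/4}M^{1/4}\delta^{3/4},\qquad
B(w)=\frac{24}\pi\,\frac{\cosh(\pi w/2)}{11-\cosh\pi w}.
\]
So $\varrho=e^{-\pi\kappa}=11-\sqrt{120}=0.0455\ldots$ The weights at $\pm\pi(j+\frac12)$, $j\ge0$, are $12(1+\varrho)\varrho^j/(\pi\sqrt{120})$. For large $N$, a delay of $N$ steps of length $\pi h_*$ and a window twice as long leave a relative excess of exact order $\varrho^N$.

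For $r=5$ one finds $e^{-\pi\kappa}=5-\sqrt{24}=0.1010\ldots$ For large $r$ we have $\kappa\sim\pi/r$, so the excess decays on the time scale $rh_*/\pi$.

These values come from the closed formulae. We have not computed the absolute constants $A,C_0,c,C$, and we report no simulations.

\end{document}
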